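\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Multiobjective optimization with M-convex functions\\ at linear cost per Pareto optimal value}
\author{Claude}
\date{Autonomous unpublished manuscript}

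\begin{document}

\maketitle

\begin{abstract}
\noindent Fukuda, Iwata and Nakagawa proved that when an M$^\natural$-convex function of $n$ variables is minimized together with one binary linear function, all Pareto optimal points are supported, and their values can be listed with $\Oh(n^2)$ function evaluations each. We improve this result both in the number of objectives and in the cost. We determine exactly the families of binary linear functions for which all Pareto optimal points are always supported; they include all laminar families. For any such family of $m$ functions, we compute the $P$ Pareto optimal values by one M-convex minimization and $\Oh(mn^2+m^2nP)$ further evaluations. For fixed $m$, this is $\Oh(n(n+P))$, and we prove a matching lower bound for deterministic algorithms.
\end{abstract}

\section{Introduction}

A Pareto optimal point of a multiobjective problem is called supported if it minimizes a positively weighted sum of the objectives. Discrete problems usually have many non-supported points, and listing their Pareto optimal values is usually intractable~\cite{Ehr05}. One exception was found by Gorski, Klamroth and Sudhoff~\cite{GKS23}, building on Gabow and Tarjan~\cite{GT84}. It is the minimization of two linear functions over the bases of a matroid, where one of the functions has binary coefficients.

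Fukuda, Iwata and Nakagawa~\cite{FIN25} carried this exception over to discrete convex analysis. Their main theorem concerns an M$^\natural$-convex function $g$ of $n$ integer variables and one binary linear function. It states that all Pareto optimal points are supported, and that all their values are reached from a minimizer of $g$ by repeatedly making the cheapest exchange that lowers the linear function. Each step takes $\Oh(n^2)$ evaluations of $g$. The total is $\Oh(n^3L)$ if $\dom g$ has $\ell_\infty$-diameter $L$, and $\Oh(rn^2)$ if $\dom g$ consists of $0$-$1$ vectors with at most $r$ ones. In the latter case they obtain $\Oh(r^3+rn)$ for M-convex functions. Among the problems they leave open are an acceleration of the kind that Gabow and Tarjan achieved for linear costs, and an extension to several binary objectives.

The related algorithms known to us do not settle these problems. Takazawa's method~\cite{Tak23} for one binary equality constraint underlies~\cite{FIN25}. Oki and Shioura~\cite{OS25} speed it up by long steps when few distinct slopes occur, but the worst-case cost of a step remains quadratic. For matroids with linear costs, Klamroth, Stiglmayr and Sudhoff~\cite{KSS23} treat an ordinal objective, which amounts to a chain of binary ones, in time exponential in the length of the chain. Hausbrandt and Ruzika~\cite{HR25} compute weight set decompositions, again for linear costs. Eisenbrand, Rohwedder and W\k{e}grzycki~\cite{ERW24} give a fixed-parameter algorithm for finding a base that satisfies several exact constraints, without a cost function.

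We address both problems. Let the binary objectives be $x(A_1),\dots,x(A_m)$, and let $P$ be the number of Pareto optimal values. We show that supportedness holds for every M$^\natural$-convex $g$ if and only if the cone generated by the characteristic vectors of the sets $A_i$ contains those of all sets formed from them by unions and intersections (Theorem~\ref{thm:supported}). Every laminar family has this property. Our main result, Theorem~\ref{thm:main}, is that under this condition all Pareto optimal values can be computed from a minimizer with
\[
  \Oh(mn^2+m^2nP)
\]
evaluations. The bound is polynomial even when $m$ is part of the input. For fixed $m$, the cost per value is linear in $n$ instead of quadratic. In the setting of~\cite{FIN25}, and with the initial minimization included, the bound $\Oh(n^3L)$ becomes $\Oh(n^2L)$, and both bounds for $0$-$1$ domains become $\Oh(rn)$ (Theorem~\ref{thm:bi}). Finally, we prove that a deterministic algorithm needs $\Omega(n(n+P))$ evaluations even if it is given the minimizer (Theorem~\ref{thm:lower}). Our bound is thus optimal for every fixed $m$.

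Several ideas come from other areas. For $m=1$, we make exchanges that are only locally cheapest, as in rook pivoting~\cite{NP92}, and sort them afterwards. We find them by the nearest-neighbor chain technique of hierarchical clustering~\cite{Mur83}, which has also been used to accelerate other greedy algorithms~\cite{MEE19}. For general $m$, we sweep the cone of weights, in the spirit of the plane sweep~\cite{BO79}. The lower bound combines the valuated determinants of Dress and Wenzel~\cite{DW92} with a transcendence degree argument of a kind that is classical in algebraic complexity~\cite[Chapter~5]{BCS97}.

Section~\ref{sec:pre} collects the tools we need and recalls the result of~\cite{FIN25}. Section~\ref{sec:bi} treats one binary objective, and Section~\ref{sec:multi} treats any number of them. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists what remains open.

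\section{Preliminaries}
\label{sec:pre}

Let $E=\{e_1,\dots,e_n\}$, and let $N:=E\cup\{z\}$ with a new element $z$. For a vector $x$ and a set $S$, we put $x(S):=\sum_{e\in S}x(e)$ and $\supp(x):=\{e\mid x(e)>0\}$. The characteristic vector of $S$ is $\chi_S$, and $\chi_e:=\chi_{\{e\}}$. We identify a point $x\in\Z^E$ with its extension to $N$ given by $x(z):=-x(E)$. A weight vector $p\in\R^E$ is extended by $p(z):=0$.

\subsection{Discrete convex functions}

Let $f\colon\Z^N\to\R\cup\{+\infty\}$ have a nonempty effective domain $\dom f:=\{x\mid f(x)<+\infty\}$. The function $f$ is \emph{M-convex} if it satisfies the \emph{exchange axiom}: for all $x,y\in\dom f$ and $u\in\supp(x-y)$, some $v\in\supp(y-x)$ satisfies
\begin{equation}
  \label{eq:exc}
  f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).
\end{equation}
A function on $\Z^E$ is \emph{M$^\natural$-convex} if it is M-convex under the above identification, with value $+\infty$ where $x(N)\neq0$. A set is M-convex if its indicator function is. By~\eqref{eq:exc}, adding a linear function preserves M-convexity, and the minimizers of an M-convex function form an M-convex set. For $x\in\dom f$, the \emph{cost} of a pair $(u,v)\in N\times N$ at $x$ is
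\[
  f(x;u,v):=f(x-\chi_u+\chi_v)-f(x).
\]
We use the following facts, which are Theorems~4.15, 6.4, 6.26, 6.28 and 8.17 of~\cite{Mur03}.

\begin{itemize}
\item[\textbf{(F1)}] If $\rho\colon2^N\to\Z\cup\{+\infty\}$ is submodular and $\rho(\varnothing)=\rho(N)=0$, then the set of $x\in\Z^N$ with $x(N)=0$ and $x(S)\le\rho(S)$ for all $S\subseteq N$ is M-convex.
\item[\textbf{(F2)}] Suppose that $\dom f$ is M-convex, and that for all $x,y\in\dom f$ with $\|x-y\|_1=4$, inequality~\eqref{eq:exc} holds for some $u\in\supp(x-y)$ and $v\in\supp(y-x)$. Then $f$ is M-convex.
\item[\textbf{(F3)}] A point $x\in\dom f$ minimizes an M-convex function $f$ if and only if $f(x;u,v)\ge0$ for all $u,v\in N$.
\item[\textbf{(F4)}] Let $f$ be M-convex with bounded domain, $x\in\dom f$ and $u\in N$. If $v\in N$ minimizes $f(x;u,v)$, then some minimizer $x^*$ of $f$ satisfies $x^*(v)\ge(x-\chi_u+\chi_v)(v)$.
\item[\textbf{(F5)}] If $g_1,g_2$ are M$^\natural$-convex and $x\in\dom g_1\cap\dom g_2$ minimizes $g_1+g_2$, then there is $p\in\R^E$ such that $x$ minimizes both $g_1+\inner{p}{\cdot}$ and $g_2-\inner{p}{\cdot}$.
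\end{itemize}

\subsection{Multiobjective optimization}

Let $g$ be an M$^\natural$-convex function on $\Z^E$ with bounded effective domain, and let $A_1,\dots,A_m$ be distinct nonempty subsets of $E$. With $b(x):=(x(A_1),\dots,x(A_m))$, our problem is
\begin{align}
  \min\quad & (g(x),\,b(x)) \label{prob:multi}\tag{M$^\natural$MB}\\
  \mbox{s.t.}\quad & x\in\dom g. \nonumber
\end{align}
The \emph{value} of $x$ is $(g(x),b(x))$. A point $y$ \emph{dominates} $x$ if its value is different from that of $x$ and is not larger in any component. A feasible point that is not dominated is \emph{Pareto optimal}. It is \emph{supported} if it minimizes $g(x)+\sum_i\lambda_ix(A_i)$ for some $\lambda_1,\dots,\lambda_m>0$. We write $P$ for the number of Pareto optimal values.

The function $g$ is given by a point of $\dom g$ and an evaluation oracle that takes time $T$. Arithmetic operations and comparisons have unit cost. We let $L\ge1$ bound the $\ell_\infty$-diameter of $\dom g\subseteq\Z^E$. If $\dom g\subseteq\{0,1\}^E$, we speak of the \emph{$0$-$1$ case} and let $r\ge1$ bound $x(E)$ on $\dom g$.

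\subsection{Breaking ties}

Our algorithms work with the M-convex function
\begin{equation}
  \label{eq:f}
  f(x):=g(x)+\varepsilon\sum_{i=1}^m x(A_i)+\sum_{j=1}^n\varepsilon^{j+1}x(e_j).
\end{equation}
Here $\varepsilon>0$ is so small that $f$ orders the finite set $\dom g$ lexicographically by $(g(x),\sum_ix(A_i),x(e_1),\dots,x(e_n))$. In particular, $f$ is injective on its domain. We denote its minimizer by $x^*$, and the set of Pareto optimal points of $(f,b)$ by $\X$.

No numerical value of $\varepsilon$ is needed. A cost $f(x;u,v)$ is a polynomial in $\varepsilon$ with at most four terms, and we shall only add, subtract and compare costs. This can be done symbolically, and the symbolic run agrees with the run for every sufficiently small real $\varepsilon$.

\begin{lemma}
\label{lem:ties}
The set $\X$ consists of exactly one solution for each Pareto optimal value of~\eqref{prob:multi}, and $b$ is injective on $\X$. Moreover, $\X$ contains every minimizer of $f(x)+\sum_i\lambda_ix(A_i)$ with $\lambda\ge0$.
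\end{lemma}

\begin{proof}
As $f$ is injective, a feasible $x$ lies outside $\X$ if and only if some $y$ satisfies $f(y)<f(x)$ and $b(y)\le b(x)$. This gives the last two assertions. By the choice of $\varepsilon$, the two inequalities hold exactly when $y$ dominates $x$ in~\eqref{prob:multi}, or $y$ has the same value as $x$ and is lexicographically smaller. This gives the first assertion.
\end{proof}

The next lemma is a form of Shioura's greedy algorithm~\cite{Shi04}.

\begin{lemma}
\label{lem:min}
The point $x^*$ can be found in $\Oh(n^2LT)$ time, and in $\Oh(rnT)$ time in the $0$-$1$ case.
\end{lemma}

\begin{proof}
We keep a point $x\in\dom f$ and a vector $\ell$ with $\ell\le x$ and $\ell\le x^*$. Initially $\ell\equiv-\infty$, except that $\ell=0$ on $E$ in the $0$-$1$ case. While some $u\in N$ has $x(u)>\ell(u)$, choose $v\in N$ minimizing $f(x;u,v)$, replace $x$ by $x-\chi_u+\chi_v$, and set $\ell(v):=x(v)$. By \textbf{(F4)}, both inequalities are preserved. At the end $x=\ell\le x^*$, and $x(N)=x^*(N)$ gives $x=x^*$.

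A step takes $n$ evaluations and strictly increases $\ell(v)$ to a value that coordinate $v$ attains on $\dom f$. So there are at most $n(L+1)+nL+1$ steps. In the $0$-$1$ case, at most $r$ steps have $v\in E$, and at most $r+1$ have $v=z$.
\end{proof}

For large $L$, one can instead use the scaling algorithms of~\cite{Shi04,Tam05}, whose running time is polynomial in $n$ and $\log L$.

\subsection{The biobjective problem and minimum transitions}

For $m=1$ and $A:=A_1$, we obtain the problem of~\cite{FIN25}:
\begin{align}
  \min\quad & (g(x),\,x(A)) \label{prob:bi}\tag{M$^\natural$BB}\\
  \mbox{s.t.}\quad & x\in\dom g. \nonumber
\end{align}
As in that paper, a \emph{transition} at $x$ is a pair $(u,v)\in A\times(N\setminus A)$ of finite cost. Applying it means passing to $x-\chi_u+\chi_v$, and a \emph{minimum transition} is one of least cost. We measure costs by $f$. The following is the result of~\cite[Section~3]{FIN25} in the absence of ties, and we include a short proof.

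\begin{proposition}[\cite{FIN25}]
\label{prop:FIN}
Let $x_0:=x^*,x_1,\dots,x_K$ be obtained by applying minimum transitions until no transition is left. These points are exactly the Pareto optimal points of $(f(x),x(A))$, and each minimizes $f(x)+\lambda x(A)$ for some $\lambda\ge0$.
\end{proposition}

\begin{proof}
Put $\alpha_0:=0$, $\alpha_k:=f(x_k)-f(x_{k-1})$ for $1\le k\le K$, and $\alpha_{K+1}:=+\infty$. Suppose that $x_k$ minimizes $f(x)+\lambda x(A)$ for $\lambda=\alpha_k$, as is true for $k=0$. Then $\alpha_{k+1}\ge\alpha_k$. When $\lambda$ grows, the only pairs whose cost for this function decreases are the transitions. By \textbf{(F3)}, $x_k$ remains a minimizer up to $\lambda=\alpha_{k+1}$, where $x_{k+1}$ is also one if $k<K$. Hence every $x_k$ is Pareto optimal, since $f$ is injective, and $x_K$ minimizes $x(A)$. Any other point is dominated by $x_0$ or by the $x_k$ with the same value of $x(A)$.
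\end{proof}

We call $x_0,\dots,x_K$ the \emph{Pareto path} of $A$.

\section{Biobjective optimization with mutual transitions}
\label{sec:bi}

Finding a minimum transition requires a search through $A\times(N\setminus A)$. We avoid this search by making the transitions in a different order. Up to Algorithm~\ref{alg:bi} and its analysis, we use only that $f$ is M-convex and injective on a bounded domain. In particular, distinct transitions at the same point have distinct costs.

\begin{definition}
If $w\in N$ occurs in a transition at $x$, the \emph{partner} of $w$ at $x$ is the other element of the cheapest such transition. A transition $(u,v)$ is \emph{mutual} if $u$ and $v$ are partners of each other.
\end{definition}

A partner is found with at most $n$ evaluations. The following lemma shows that a mutual transition leaves most of what we know about partners intact. Monotonicity statements similar to (ii) appear in~\cite[Section~3.3]{OS25} for steepest descent directions.

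\begin{lemma}
\label{lem:update}
Let $(u,v)$ be a mutual transition of cost $\alpha$ at $x$, and let $x':=x-\chi_u+\chi_v$.
\begin{itemize}
\item[(i)] The transitions of cost less than $\alpha$ are the same at $x$ and at $x'$, and they have the same costs.
\item[(ii)] For each $s\in A$, we have $\min_{t\notin A}f(x';s,t)\ge\min_{t\notin A}f(x;s,t)$.
\item[(iii)] If $w'$ is the partner of $w$ at $x$ and $w,w'\notin\{u,v\}$, then $w'$ is the partner of $w$ at $x'$, with the same cost.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $(s,t)\in A\times(N\setminus A)$, and put
\[
  c:=f(x;s,t),\qquad c':=f(x';s,t),\qquad \beta:=f(x;s,v)+f(x;u,t)-\alpha .
\]
These quantities may be infinite. Since $(u,v)$ is mutual,
\begin{equation}
  \label{eq:beta}
  \beta\ge\max\{f(x;s,v),\,f(x;u,t)\}\ge\alpha .
\end{equation}
We claim that
\begin{equation}
  \label{eq:minmin}
  \min\{c,\beta\}=\min\{c',\beta\}.
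\end{equation}
If $c'$ is finite, apply the exchange axiom to $x$, $y:=x'-\chi_s+\chi_t$ and $u$. As $\supp(y-x)=\{v,t\}$, we get $\alpha+c'\ge\min\{\alpha+c,\alpha+\beta\}$. Thus $c'\ge\min\{c,\beta\}$ in all cases. It remains to show $c\ge\min\{c',\beta\}$. If $s=u$ or $t=v$, then $\beta=c$. Otherwise, we may assume that $c$ is finite and apply the exchange axiom to $x'$, $x'':=x-\chi_s+\chi_t$ and $s$. As $\supp(x''-x')=\{t,u\}$, we get $\alpha+c\ge\min\{\alpha+c',\alpha+\beta\}$. This proves~\eqref{eq:minmin}.

Assertions (i) and (ii) follow from~\eqref{eq:beta} and~\eqref{eq:minmin}. For (iii), suppose first that $w\in A$. By the same two relations, the transitions $(w,t)$ of cost less than $f(x;w,v)$ are the same at $x$ and $x'$, with the same costs. They include $(w,w')$, which therefore remains the cheapest. If $w\notin A$, use the transitions $(s,w)$ of cost less than $f(x;u,w)$ instead.
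\end{proof}

Call a sequence of transitions \emph{complete} if, when they are applied in turn starting from $x^*$, each is mutual at the moment it is applied, and no transition exists at the final point.

\begin{proposition}
\label{prop:sort}
Sort a complete sequence by nondecreasing cost, keeping the order among equal costs. The result is the sequence of minimum transitions along the Pareto path.
\end{proposition}

\begin{proof}
Suppose that $(u,v)$ is applied at $x$ with cost $\alpha$, and that the next transition $(s,t)$ has cost $\alpha'<\alpha$. By Lemma~\ref{lem:update}(i), $(s,t)$ has cost $\alpha'$ already at $x$. It is mutual there, because a cheaper transition containing $s$ or $t$ would also exist after the application of $(u,v)$. It shares no element with $(u,v)$, because $(u,v)$ is mutual and more expensive. Lemma~\ref{lem:update}(iii), applied to $(s,t)$, now shows that $(u,v)$ is mutual with cost $\alpha$ at $x-\chi_s+\chi_t$. Interchanging the two transitions therefore gives a complete sequence in which every transition keeps its cost.

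By repeating such interchanges, we see that the sorted sequence is complete. Suppose that at one of its points some transition is cheaper than the one applied. It is then cheaper than all later ones, so by Lemma~\ref{lem:update}(i) it still exists at the final point. This contradicts completeness.
\end{proof}

Algorithm~\ref{alg:bi} builds a complete sequence by following partners until two consecutive elements are partners of each other.

\begin{algorithm}[H]
\caption{Chain algorithm for M$^\natural$BB}
\label{alg:bi}
\begin{algorithmic}[1]
\REQUIRE The function $f$, its minimizer $x^*$, and a set $A\subseteq E$.
\ENSURE The Pareto path of $A$.
\STATE $x\gets x^*$
\FOR{each $a\in A$}
  \STATE Start a stack containing only $a$.
  \WHILE{the top element $w$ of the stack has a partner $w'$ at $x$}
    \IF{$w'$ lies directly below $w$}
      \STATE Record the transition formed by $w,w'$ and its cost, and apply it to $x$.
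      \STATE Pop $w$ and $w'$. If the stack is now empty, push $a$.
    \ELSE
      \STATE Push $w'$.
    \ENDIF
  \ENDWHILE
\ENDFOR
\STATE Sort the recorded transitions as in Proposition~\ref{prop:sort}.
\RETURN $x^*$ and the points obtained from it by applying them in this order.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:bi}
Algorithm~\ref{alg:bi} computes the Pareto path $x_0,\dots,x_K$ with at most $n(3K+|A|)+1$ evaluations, in $\Oh(n(n+K)T)$ time. Consequently, the Pareto optimal value set of~\eqref{prob:bi} can be computed in $\Oh(n^2LT)$ time, and in $\Oh(rnT)$ time in the $0$-$1$ case.
\end{theorem}

\begin{proof}
Let $w_1=a,w_2,\dots,w_k$ be the stack from bottom to top. We claim that these elements are distinct and that $w_{i+1}$ is the partner of $w_i$ at the current point for $i<k$. Line~6 then applies a mutual transition, so lines~6--7 preserve the claim by Lemma~\ref{lem:update}(iii). For line~9, note that the costs of the transitions $\{w_1,w_2\},\dots,\{w_{k-1},w_k\},\{w_k,w'\}$ strictly decrease. If $w'=w_i$ with $i<k-1$, then $w_i$ would occur in a transition cheaper than $\{w_i,w_{i+1}\}$, which is impossible. This proves the claim.

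The algorithm terminates, because the stack has bounded size and line~6 decreases $x(A)$. If $k\ge2$, then $w_k$ has a partner. So the while-loop ends only when the stack consists of $a$ alone and $a$ occurs in no transition. By Lemma~\ref{lem:update}(ii), $a$ occurs in no transition at any later point. Hence the recorded sequence is complete, and Proposition~\ref{prop:sort} shows that the output is correct.

Line~6 is executed $K$ times. Every element pushed in line~9 is popped in line~7, so line~9 is executed at most $2K$ times. Thus at most $3K+|A|$ partners are sought, each with at most $n$ evaluations. By Lemma~\ref{lem:update}(ii), the transitions containing a fixed element of $A$ are recorded in order of nondecreasing cost. The sorting is therefore a merge of at most $n$ sorted lists, which takes $\Oh(nK)$ time.

The last assertion follows from Lemmas~\ref{lem:ties} and~\ref{lem:min} and Proposition~\ref{prop:FIN}, since $K\le nL$. In the $0$-$1$ case, $K\le r$, and line~2 can be restricted to the at most $r$ elements $a\in A$ with $x^*(a)=1$.
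\end{proof}

\subsection*{Application to branchings}

The example in~\cite[Section~3]{FIN25} asks for a branching in a digraph $(V,F)$ with roots in a given set $S$, with arc costs as one objective and binary root costs as the other. There $n=|S|$, and one evaluation takes $\Oh(|F|+|V|\log|V|)$ time. Theorem~\ref{thm:bi} solves this problem in $\Oh(|S|^2(|F|+|V|\log|V|))$ time, which saves a factor of $|S|$.

\section{\texorpdfstring{Multiobjective optimization with M$^\natural$-convex and binary linear functions}{Multiobjective optimization with M-natural-convex and binary linear functions}}
\label{sec:multi}

We now consider~\eqref{prob:multi} with arbitrary $m$. Let $\D$ be the smallest family that contains $A_1,\dots,A_m$ and is closed under union and intersection, and let
\[
  \Lambda:=\Big\{\sum_{i=1}^m\lambda_i\chi_{A_i}\ \Big|\ \lambda\ge0\Big\}
\]
be the cone of weights. The relevant condition is the following.
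\begin{itemize}
\item[\textbf{(C)}] $\chi_S\in\Lambda$ for every $S\in\D$.
\end{itemize}
Suppose that $A_i\cap A_j$ and $A_i\cup A_j$ belong to the family whenever $A_i\cap A_j\ne\varnothing$. Then every member of $\D$ is a disjoint union of sets $A_i$, so \textbf{(C)} holds. This covers \emph{laminar} families, in which any two sets are disjoint or nested.

\begin{theorem}
\label{thm:supported}
Condition \textbf{(C)} holds if and only if, for every M$^\natural$-convex function $g$ with bounded domain, all Pareto optimal points of~\eqref{prob:multi} are supported.
\end{theorem}

\begin{proof}
Assume \textbf{(C)}. Let $x$ be Pareto optimal, and put $C:=\{y\in\Z^E\mid b(y)\le b(x)\}$. By \textbf{(C)}, this set is also described by the inequalities $y(S)\le x(S)$ for $S\in\D$. It is M-convex by \textbf{(F1)}, applied with $\rho(S):=x(S)$ on $\D\cup\{\varnothing,N\}$ and $\rho(S):=+\infty$ elsewhere. Every $y\in C\cap\dom g$ has the same value as $x$ or satisfies $g(y)>g(x)$. So for small $\delta>0$, the point $x$ minimizes $g_\delta(y):=g(y)+\delta\sum_iy(A_i)$ over $C$.

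By \textbf{(F5)}, there is $p$ such that $x$ minimizes $g_\delta+\inner{p}{\cdot}$ and maximizes $\inner{p}{\cdot}$ over $C$. Thus $\inner{p}{d}\le0$ for all integer vectors $d$ in the rational cone $\{d\mid b(d)\le0\}$, and hence on the whole cone. Farkas' lemma gives $p=\sum_i\lambda_i\chi_{A_i}$ with $\lambda\ge0$. Therefore $x$ is supported, with weights $\lambda_i+\delta$.

Conversely, let $S\in\D$ and $\chi_S\notin\Lambda$. Since $\Lambda$ is closed, $c:=\chi_S+\delta\sum_i\chi_{A_i}\notin\Lambda$ for small $\delta>0$. The set $\{\chi_v-\chi_u\mid u,v\in N\}$ is M-convex by \textbf{(F1)}, applied with $\rho=1$ on all nonempty proper subsets of $N$. Let $g:=-\inner{c}{\cdot}$ on this set and $g:=+\infty$ elsewhere. Suppose that $y=\chi_v-\chi_u$ satisfies $b(y)\le0$. Then every $A_i$ that contains $v$ contains $u$. This property passes to unions and intersections, so $y(S)\le0$. Hence $g(y)\ge-\delta\sum_iy(A_i)\ge0$, and $g(y)>0$ unless $b(y)=0$. So the origin is Pareto optimal. If it minimized $g+\inner{p}{\cdot}$ for some $p\in\Lambda$, the points $\pm(\chi_e-\chi_z)$ with $e\in E$ would force $p=c$, a contradiction.
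\end{proof}

For the rest of this section we assume \textbf{(C)}, and $f$ is given by~\eqref{eq:f}. The \emph{type} of $e\in N$ is the set $I(e):=\{i\mid e\in A_i\}$.

\begin{lemma}
\label{lem:types}
There are at most $m+1$ types, and
\[
  \Lambda=\{p\in\R^N\mid p(z)=0,\ p(v)\le p(u)\mbox{ whenever }I(v)\subseteq I(u)\}.
\]
\end{lemma}

\begin{proof}
By \textbf{(C)}, the linear span of the $\chi_{A_i}$ contains all their nonempty componentwise products. So it contains $\prod_{i\in I}\chi_{A_i}\prod_{i\notin I}(1-\chi_{A_i})$ for every $I\neq\varnothing$, which is the characteristic vector of the elements of type $I$. These vectors have disjoint supports, so at most $m$ nonempty types occur.

The inclusion ``$\subseteq$'' is clear. Let $p$ belong to the right-hand side. Then $p\ge0$, and $p$ vanishes on the elements of empty type. For $\theta>0$, the level set $\{e\mid p(e)\ge\theta\}$ is the union of the sets $\bigcap_{i\in I(v)}A_i$ over its elements $v$, so it is empty or lies in $\D$. As $p$ is a nonnegative combination of the characteristic vectors of these level sets, \textbf{(C)} gives $p\in\Lambda$.
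\end{proof}

For $p\in\Lambda$, let $\T(p)$ be the M-convex set of minimizers of $f+\inner{p}{\cdot}$. Since $\dom f$ is finite,
\begin{equation}
  \label{eq:usc}
  \T(p')\subseteq\T(p)\quad\mbox{for all $p'\in\Lambda$ sufficiently close to $p$}.
\end{equation}

\begin{definition}
For $p\in\Lambda$, let $G(p)$ be the graph on $\T(p)$ in which two points are adjacent if their difference is $\chi_v-\chi_u$ for distinct $u,v\in N$. The \emph{Pareto graph} $G$ is the union of all graphs $G(p)$.
\end{definition}

Each $G(p)$ is connected by the exchange axiom. By Lemma~\ref{lem:ties} and Theorem~\ref{thm:supported} applied to $f$, the vertex set of $G$ is $\X$, so our task is to compute $G$. Every vertex has degree at most $m(m+1)$. Indeed, $b$ is injective on $\X$, and $b(\chi_v-\chi_u)$ depends only on the types of $u$ and $v$.

The \emph{reduced cost} of $(u,v)$ at $x$ with respect to $p$ is $f(x;u,v)-p(u)+p(v)$. By \textbf{(F3)}, the set
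\[
  D(x):=\{p\in\Lambda\mid x\in\T(p)\}
\]
is the polyhedron of those $p\in\Lambda$ for which all reduced costs at $x$ are nonnegative.

We shall sweep $\Lambda$ in the lexicographic order $\prec$. Since $\Lambda$ lies in the nonnegative orthant, every nonempty polyhedron in $\Lambda$ has a smallest point in this order. Consider the smallest points of $D(x)\cap D(y)$ over all edges $\{x,y\}$ of $G$, and list them without repetition as $q_1\prec\dots\prec q_J$. Put $q_0:=0$, and let $q_{J+1}$ be a symbol larger than all vectors. As $G(0)$ is the single vertex $x^*$, we have $q_0\prec q_1$. With $G_j:=G(q_0)\cup\dots\cup G(q_j)$, we have
\begin{equation}
  \label{eq:earlier}
  G(p)\subseteq G_{j-1}\quad\mbox{for $1\le j\le J+1$ and all $p\in\Lambda$ with $p\prec q_j$}.
\end{equation}
For edges, this holds by definition. For a vertex $x\neq x^*$, let $p'\neq0$ be the smallest point of $D(x)$. For small $\delta>0$, the set $\T((1-\delta)p')$ does not contain $x$, and it lies in $\T(p')$ by~\eqref{eq:usc}. So $x$ is an end of an edge of the connected graph $G(p')$, and~\eqref{eq:earlier} follows. In particular, $G_J=G$.

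The algorithm grows a subgraph $H$ of $G$. At each vertex it evaluates only the following pairs.

\begin{definition}
\label{def:list}
For a vertex $x$ of a subgraph $H$ of $G$, the \emph{list} $R_H(x)$ consists of the pairs $(u,v)$ of distinct elements of $N$ that satisfy one of the following conditions.
\begin{itemize}
\item[(R1)] The points $x$ and $x-\chi_u+\chi_v$ are consecutive, in either order, on the Pareto path of some $A_i$.
\item[(R2)] Some neighbor of $x$ in $H$ differs from $x$ in coordinate $u$ or in coordinate $v$.
\item[(R3)] Some neighbor $y$ of $x$ in $H$ is adjacent in $H$ to $y-\chi_u+\chi_v$.
\end{itemize}
\end{definition}

By the degree bound, the three rules contribute $\Oh(m)$, $\Oh(m^2n)$ and $\Oh(\min\{m^4,n^2\})$ pairs. Since $\min\{m^4,n^2\}\le m^2n$, we have
\begin{equation}
  \label{eq:size}
  |R_H(x)|=\Oh(m^2n).
\end{equation}
The next proposition is the core of the argument. It says that these short lists are enough to discover every edge when the sweep reaches it.

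\begin{proposition}
\label{prop:key}
Let $1\le j\le J$ and $G_{j-1}\subseteq H\subsetneq G_j$. Then there are a vertex $x$ of $H$ and a pair $(u,v)\in R_H(x)$ such that $\{x,x-\chi_u+\chi_v\}$ is an edge of $G(q_j)$ but not of $H$.
\end{proposition}

\begin{proof}
Put $q:=q_j$, and suppose that the assertion fails. This means the following.
\begin{itemize}
\item[($*$)] If $x$ is a vertex of $H$, $(u,v)\in R_H(x)$, and both $x$ and $x-\chi_u+\chi_v$ lie in $\T(q)$, then these two points are adjacent in $H$.
\end{itemize}
Let $W$ be the set of $p\in\Lambda$ with $p\prec q$ and $\|p-q\|_1<\delta$, where $\delta>0$ is so small that $\T(p)\subseteq\T(q)$ on $W$. The set $W$ is convex, and it is nonempty because $q\ne0$. For $p\in W$, the connected graph $G(p)$ lies in $H\cap G(q)$ by~\eqref{eq:earlier}. By~\eqref{eq:usc}, the component of $H\cap G(q)$ that contains it is locally constant as a function of $p$. Hence a single component $\Gamma$ of $H\cap G(q)$ contains $G(p)$ for all $p\in W$.

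Since $H\ne G_j$, we have $\Gamma\ne G(q)$. As $G(q)$ is connected, there are a vertex $\bar x$ of $\Gamma$ and a point
\[
  \bar x':=\bar x-\chi_{\bar u}+\chi_{\bar v}\in\T(q),\qquad \bar u\neq\bar v,
\]
that is not adjacent to $\bar x$ in $H$.

Suppose first that $q$ is a multiple of some $\chi_{A_i}$. Since $f$ is injective, both $\bar x$ and $\bar x'$ are Pareto optimal for $(f(x),x(A_i))$, and $\bar x(A_i)\ne\bar x'(A_i)$. These two numbers then differ by one, so the points are consecutive on the Pareto path of $A_i$. This contradicts (R1) and ($*$). We may therefore write $q=\sum_i\lambda_i\chi_{A_i}$ with $\lambda\ge0$ and at least two positive coefficients, say $\lambda_1,\lambda_2>0$.

For a vertex $x$ of $\Gamma$, let $U_x\subseteq N$ be the set of coordinates in which $x$ differs from at least one of its neighbors in $\Gamma$. Suppose that $x-\chi_u+\chi_v\in\T(q)$, where $u\neq v$ and one of $u,v$ lies in $U_x$. By (R2) and ($*$), this point is a neighbor of $x$ in $\Gamma$, so both $u$ and $v$ lie in $U_x$. This has two consequences. First,
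\begin{equation}
  \label{eq:outside}
  \bar u,\bar v\notin U_{\bar x}.
\end{equation}
Second, no single exchange from $x$ within $\T(q)$ changes the sum of the coordinates in $U_x$. Applying \textbf{(F3)} to the functions $y\mapsto\pm y(U_x)$ on the M-convex set $\T(q)$, we obtain
\begin{equation}
  \label{eq:const}
  y(U_x)=x(U_x)\quad\mbox{for all }y\in\T(q).
\end{equation}

We next show that $U_x\subseteq U_y$ whenever $x$ and $y=x-\chi_s+\chi_t$ are adjacent in $\Gamma$. Let $x'=x-\chi_u+\chi_v$ be any neighbor of $x$ in $\Gamma$. By~\eqref{eq:const} for $U_y$, either both or neither of $u,v$ lie in $U_y$. Suppose that neither does. As $s,t\in U_y$, the four elements are distinct, and $y-x'=\chi_u+\chi_t-\chi_s-\chi_v$. By the exchange axiom, $\T(q)$ contains $y-\chi_u+\chi_s$ or $y-\chi_u+\chi_v$. The first is excluded by~\eqref{eq:const} for $U_y$. Since $(u,v)\in R_H(y)$ by (R3), the second is a neighbor of $y$ in $\Gamma$ by ($*$). Then $u\in U_y$, contrary to our assumption. This proves the inclusion.

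As $\Gamma$ is connected, all sets $U_x$ are equal to one set $U$, and
\begin{equation}
  \label{eq:agree}
  \mbox{all vertices of $\Gamma$ agree in the coordinates outside $U$.}
\end{equation}

The vectors $\chi_{A_1}$ and $\chi_{A_2}$ are linearly independent, so their span contains a vector $d\ne0$ with $d(\bar u)=d(\bar v)$. We choose its sign so that $d\prec0$. Since $\lambda_1,\lambda_2>0$, we can scale $d$ so that $p:=q+d\in W$. Take $y\in\T(p)$, which is a vertex of $\Gamma$. By~\eqref{eq:outside} and~\eqref{eq:agree}, we have $\bar u\in\supp(y-\bar x')$ and $\supp(\bar x'-y)\subseteq U\cup\{\bar v\}$. The exchange axiom gives $w\in U\cup\{\bar v\}$ with $y':=y-\chi_{\bar u}+\chi_w\in\T(q)$, and~\eqref{eq:const} forces $w=\bar v$. Now $y$ and $y'$ both lie in $\T(q)$, and $\inner{d}{y'}=\inner{d}{y}$. Hence $y'\in\T(p)$, so $y'$ is also a vertex of $\Gamma$. It differs from $y$ in coordinate $\bar u\notin U$, which contradicts~\eqref{eq:agree}.
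\end{proof}

We must also make sure that the pairs we ignore do not lead us to accept a dominated point. For a vertex $x$ of $H$, let $D_H(x)\supseteq D(x)$ be the set of $p\in\Lambda$ for which all pairs in $R_H(x)$ have nonnegative reduced cost at $x$.

\begin{lemma}
\label{lem:safe}
Let $1\le j\le J+1$ and $G_{j-1}\subseteq H\subseteq G$. If $x$ is a vertex of $G_{j-1}$, $p\in D_H(x)$ and $p\preceq q_j$, then $p\in D(x)$.
\end{lemma}

\begin{proof}
Take $p_0\in D(x)$ with $p_0\prec q_j$. Suppose that $p\notin D(x)$, and let $p'$ be the last point of $D(x)$ on the segment from $p_0$ to $p$. Then $p'\neq p$, so $p'\prec q_j$. Since the segment lies in $\Lambda$, some pair $(u,v)$ has reduced cost zero for $p'$ and negative reduced cost for $p$. Thus $\{x,x-\chi_u+\chi_v\}$ is an edge of $G(p')$, and hence of $H$ by~\eqref{eq:earlier}. By (R2), we have $(u,v)\in R_H(x)$, which contradicts $p\in D_H(x)$.
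\end{proof}

A \emph{candidate} is a triple $(x,u,v)$ such that $x$ is a vertex of $H$, $(u,v)\in R_H(x)$, and $\{x,x-\chi_u+\chi_v\}$ is not an edge of $H$. Its \emph{face} is the set of $p\in D_H(x)$ for which $(u,v)$ has reduced cost zero at $x$. All faces are determined by the costs of the listed pairs. This leads to Algorithm~\ref{alg:multi}.

\begin{algorithm}[H]
\caption{Sweep algorithm for M$^\natural$MB}
\label{alg:multi}
\begin{algorithmic}[1]
\REQUIRE The function $f$, its minimizer $x^*$, and sets $A_1,\dots,A_m$ satisfying \textbf{(C)}.
\ENSURE One solution for each Pareto optimal value.
\STATE Compute the Pareto paths of $A_1,\dots,A_m$ by Algorithm~\ref{alg:bi}.
\STATE Let $H$ be the single vertex $x^*$, and evaluate the pairs in $R_H(x^*)$.
\WHILE{some candidate has a nonempty face}
  \STATE Let $q$ be the $\prec$-smallest point in the union of all faces of candidates.
  \WHILE{the face of some candidate $(x,u,v)$ contains $q$}
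    \STATE Add the edge $\{x,x-\chi_u+\chi_v\}$, with its ends, to $H$.
    \STATE Update the lists, and evaluate the pairs that have entered them.
  \ENDWHILE
\ENDWHILE
\RETURN the vertices of $H$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Suppose that $A_1,\dots,A_m$ satisfy \textbf{(C)}. Given $x^*$, Algorithm~\ref{alg:multi} returns exactly one solution for each of the $P$ Pareto optimal values of~\eqref{prob:multi}. It makes $\Oh(mn^2+m^2nP)$ evaluations of $g$, and $\Oh(m^{\Oh(1)}(n^2+nP+P\log P))$ other operations.
\end{theorem}

\begin{proof}
We show by induction that $H=G_{j-1}$ when line~3 is reached for the $j$-th time. This is clear for $j=1$. Let $H=G_{j-1}$, and let $p\preceq q_j$ lie in the face of a candidate $(x,u,v)$. By Lemma~\ref{lem:safe}, $x\in\T(p)$, so $\{x,x-\chi_u+\chi_v\}$ is an edge of $G(p)$ outside $G_{j-1}$. By~\eqref{eq:earlier}, $p\prec q_j$ is impossible. For $j=J+1$, all faces are therefore empty, and the algorithm stops with $H=G$. For $j\le J$, Proposition~\ref{prop:key} gives a candidate whose face contains $q_j$, so line~4 chooses $q=q_j$.

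The inner loop preserves $G_{j-1}\subseteq H\subseteq G_j$. Indeed, the vertex $x$ in line~5 lies in $\T(q_j)$: this follows from Lemma~\ref{lem:safe} if $x$ is a vertex of $G_{j-1}$, and from $H\subseteq G_j$ otherwise. So the added edge belongs to $G(q_j)$. By Proposition~\ref{prop:key}, the inner loop does not end before $H=G_j$. This completes the induction, and correctness follows from Lemma~\ref{lem:ties}.

By Lemma~\ref{lem:ties} and Proposition~\ref{prop:FIN}, each Pareto path lies in $\X$. Line~1 thus takes $\Oh(mn(n+P))$ evaluations by Theorem~\ref{thm:bi}. The lists only grow, and each listed pair is evaluated once. By~\eqref{eq:size}, this takes $\Oh(m^2nP)$ evaluations.

It remains to count the other operations. We keep the vertices of $H$ and of the Pareto paths in search trees indexed by $b(x)$. A list is stored as $\Oh(m^2)$ full rows and columns of $N\times N$, together with $\Oh(m^4)$ single pairs. There are $\Oh(m^2P)$ edges, and adding one changes only the lists of its ends and of their neighbors. Each of these $\Oh(m^2)$ lists can be updated and scanned with $\Oh(m^{\Oh(1)}n)$ operations.

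Among the listed pairs with given types of $u$ and $v$, only the cheapest matters for $D_H(x)$, and only it can have a nonempty face. By Lemma~\ref{lem:types}, each face is then the solution set of $\Oh(m^2)$ difference constraints in at most $m+1$ variables, one of which is fixed to zero. If this set is nonempty, it has a componentwise smallest point, and one shortest path computation finds this point or detects emptiness. All numbers involved are signed sums of polynomially many costs in $m$.

For line~4, we keep these smallest points in a priority queue, and we refresh the entries of changed lists after each inner loop. During the inner loop, a candidate whose list has not changed has $q$ in its face exactly when its entry equals $q$. The candidates of a changed list are tested directly at each change. Each edge thus accounts for $\Oh(m^{\Oh(1)}(n+\log P))$ operations, which gives the stated bound.
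\end{proof}

\subsection*{Application to ordinal costs}

Let $E$ be partitioned into nonempty categories $E_1,\dots,E_m$, listed from worst to best. In the ordinal comparison of~\cite{KSS23}, a base of a matroid is at least as good as another if, for every $i$, it has no more elements in $A_i:=E_1\cup\dots\cup E_i$. Minimizing a cost together with an ordinal objective is therefore the case of~\eqref{prob:multi} in which the sets form a chain.

The method of~\cite{KSS23} solves a matroid intersection problem for each vector of category counts and then discards the dominated solutions. Theorems~\ref{thm:supported} and~\ref{thm:main} show that all Pareto optimal points of this problem are supported, and that their values can be listed in time polynomial in $n$, $m$ and $P$. This remains true for M$^\natural$-convex costs.

\section{A lower bound on the number of evaluations}
\label{sec:lower}

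We now show that the dependence on $n$ and $P$ in Theorem~\ref{thm:main} cannot be improved. Let $E_0$ and $E_1$ be disjoint sets of size $d\ge1$, and let $\ell\ge0$ be an integer. Consider the M-convex set
\[
  \Q:=\{x\in\Z^{E_0\cup E_1}\mid x(E_0\cup E_1)=0,\ -\ell\le x\le0\mbox{ on }E_1,\ 0\le x\le\ell\mbox{ on }E_0\}.
\]
Put $g_0(x):=\sum_ex(e)^2$ on $\Q$, and $g_0(x):=+\infty$ elsewhere.

We perturb $g_0$ by determinants. Let $Y$ be a matrix of independent indeterminates with rows $E_1\times\{1,\dots,\ell\}$ and columns $E_0\times\{1,\dots,\ell\}$, and let $\mathbb{F}$ be the field they generate over $\mathbb{Q}$. For $x\in\Q$, let $\Delta(x)\neq0$ be the minor of $Y$ on the rows $(u,i)$ with $i\le-x(u)$ and the columns $(v,i)$ with $i\le x(v)$, where $\Delta(0)=1$. A \emph{valuation} is a map $\nu\colon\mathbb{F}\setminus\{0\}\to\R$ such that $\nu(aa')=\nu(a)+\nu(a')$, and $\nu(a+a')\ge\min\{\nu(a),\nu(a')\}$ whenever $a+a'\ne0$.

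\begin{lemma}
\label{lem:perturb}
For every valuation $\nu$ and all sufficiently small $\delta\ge0$, the function $g_0(x)+\delta\,\nu(\Delta(x))$ with effective domain $\Q$ is M-convex.
\end{lemma}

\begin{proof}
We use \textbf{(F2)}. Let $x,y\in\Q$ with $x-y=\chi_s+\chi_{s'}-\chi_t-\chi_{t'}$, where $\{s,s'\}\cap\{t,t'\}=\varnothing$. The points $x-\chi_s+\chi_t$ and $y+\chi_s-\chi_t$ lie in $\Q$, and likewise with $t'$ in place of $t$. If $s=s'$ or $t=t'$, then $g_0$ satisfies~\eqref{eq:exc} for $(s,t)$ with slack at least $2$, which suffices for small $\delta$.

Otherwise, $g_0$ satisfies~\eqref{eq:exc} with equality for both $(s,t)$ and $(s,t')$. Up to sign, $\Delta(x)$ is the maximal minor of the matrix $[\,I\ \ Y\,]$ on the identity columns $(u,i)$ with $i>-x(u)$ and the columns $(v,i)$ with $i\le x(v)$. Raising $x(e)$ by one adds one column, which depends only on $e$ and $x(e)$. Hence the three-term Grassmann--Pl\"ucker relation gives
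\begin{align*}
  \Delta(x)\Delta(y)={}&\pm\Delta(x-\chi_s+\chi_t)\,\Delta(y+\chi_s-\chi_t)\\
  &\pm\Delta(x-\chi_s+\chi_{t'})\,\Delta(y+\chi_s-\chi_{t'}).
\end{align*}
Taking valuations, we see that $\nu(\Delta(\cdot))$ satisfies~\eqref{eq:exc} for $(s,t)$ or for $(s,t')$.
\end{proof}

\begin{proposition}
\label{prop:adversary}
Let $Z\subseteq\Z^{E_0\cup E_1}$ with $|Z|<d^2\ell$. Then there are an M-convex function $g_1$ with domain $\Q$ and a Pareto optimal point $y$ of $(g_0(x),x(E_1))$ such that $g_1=g_0$ on $Z$, the origin is the unique minimizer of $g_1$, and $g_1(y)<g_0(y)$.
\end{proposition}

\begin{proof}
For $0\le k<\ell$, $u\in E_1$ and $v\in E_0$, put
\[
  y_{k,u,v}:=k(\chi_{E_0}-\chi_{E_1})-\chi_u+\chi_v .
\]
The coordinates of this point differ by at most one within $E_0$ and within $E_1$, so it minimizes $g_0$ for its value of $x(E_1)$. This minimum strictly increases as $x(E_1)$ decreases. Hence all points $y_{k,u,v}$ are Pareto optimal.

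The polynomial $\Delta(y_{k,u,v})$ involves the entry of $Y$ in row $(u,k+1)$ and column $(v,k+1)$. That entry occurs in no other $\Delta(y_{k',u',v'})$ with $k'\le k$. If we order these $d^2\ell$ minors by $k$, each is therefore transcendental over the field generated by the preceding ones. So they are algebraically independent over $\mathbb{Q}$.

The subfield $\mathbb{F}_0$ generated by the minors $\Delta(x)$ with $x\in Z\cap\Q$ has transcendence degree less than $d^2\ell$. Thus $\tau:=\Delta(y)$ is transcendental over $\mathbb{F}_0$ for some $y=y_{k,u,v}$. Extend $\tau$ to a transcendence basis $\{\tau\}\cup\Sigma$ of $\mathbb{F}$ over $\mathbb{F}_0$. The negative of the degree in $\tau$ is a valuation of $\mathbb{F}_0(\Sigma)(\tau)$, and $\mathbb{F}$ is a finite extension of this field. A real-valued valuation extends to every finite extension~\cite[Chapter~XII]{Lan02}. We obtain a valuation $\nu$ of $\mathbb{F}$ that vanishes on $\mathbb{F}_0\setminus\{0\}$ and has $\nu(\tau)=-1$. By Lemma~\ref{lem:perturb}, $g_1(x):=g_0(x)+\delta\,\nu(\Delta(x))$ has the required properties for small $\delta>0$.
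\end{proof}

\begin{theorem}
\label{thm:lower}
Let $n\ge3$, $P\ge1$ and $d:=\lfloor(n-1)/2\rfloor$. There is an instance of~\eqref{prob:bi} with $n$ variables and $P$ Pareto optimal values on which every deterministic algorithm for computing the Pareto optimal value set makes at least
\[
  d^2\max\{1,\lfloor(P-1)/d\rfloor\}=\Omega(n(n+P))
\]
evaluations. This holds even if the algorithm is given the unique minimizer of~$g$.
\end{theorem}

\begin{proof}
Write $P-1=d\ell+j$ with $0\le j<d$. Let $E$ consist of $E_0$, $E_1$, an element $w$, and possibly one more element whose coordinate is fixed to zero. Put $A:=E_1\cup\{w\}$, and fix $M>\max_{\Q}g_0$. For an M-convex function $h$ on $\Z^{E_0\cup E_1}$, define
\[
  \hat h(x):=h(x|_{E_0\cup E_1})-Mx(w)\quad\mbox{if }-j\le x(w)\le0,
\]
and $\hat h(x):=+\infty$ otherwise. This function is M$^\natural$-convex, being a sum of M$^\natural$-convex functions of disjoint sets of variables.

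Our instance is $\hat g_0$. Its unique minimizer is the origin. The objective $x(A)$ takes the $P$ values $0,-1,\dots,-d\ell-j$, and the corresponding minima of $\hat g_0$ strictly increase. So there are $P$ Pareto optimal values. Suppose that an algorithm makes fewer evaluations on $\hat g_0$ than stated, and let $Z$ be the set of restrictions to $E_0\cup E_1$ of the evaluated points.

If $\ell\ge1$, take $g_1$ and $y$ from Proposition~\ref{prop:adversary}. By the choice of $M$, the value $(g_0(y),y(E_1))$ is Pareto optimal for $\hat g_0$. It is not Pareto optimal for $\hat g_1$, because $g_1(y)<g_0(y)$.

If $\ell=0$, then $\Q=\{0\}$, and some point $\chi_v-\chi_u$ with $u\in E_1$ and $v\in E_0$ lies outside $Z$. Let $g_1$ be the M-convex function obtained from $g_0$ by giving this point the value $1$. Then $\hat g_1$ has a Pareto optimal value with $x(A)=-j-1$, and $\hat g_0$ has none.

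In both cases, $\hat g_0$ and $\hat g_1$ have the same unique minimizer and agree at all evaluated points, but their Pareto optimal value sets differ. So the algorithm errs on one of them.
\end{proof}

Taking $j=0$ shows that the bound of $\Oh(n^2L)$ evaluations for~\eqref{prob:bi} is tight as well. Theorem~\ref{thm:lower} extends to laminar families of any fixed size $m$, by adding $m-1$ singletons whose coordinates are fixed to zero.

\section{Conclusions}
\label{sec:conclusion}

We have identified all families of binary linear objectives to which the supportedness theorem of Fukuda, Iwata and Nakagawa extends, and we have given an algorithm for them that is polynomial in the number of objectives and in the size of the output. For a fixed number of objectives, the deterministic evaluation complexity of listing the Pareto optimal values from the minimizer is $\Theta(n(n+P))$. We have not determined whether the factor $m^2$ in Theorem~\ref{thm:main} is necessary, and our lower bound does not cover randomized algorithms that may err. For families that violate \textbf{(C)}, Theorem~\ref{thm:supported} shows that a sweep over weights can miss Pareto optimal values, so a linear cost per value would need a further idea.

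\end{document}
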